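\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\title{Multilevel Monte Carlo without contraction: the optimal complexity of approximating invariant measures of SDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multilevel Monte Carlo (MLMC) methods for invariant measures rely on a coupling that keeps fine and coarse paths together for all time. We remove this requirement, and determine the optimal complexity exponent for geometrically ergodic SDEs with Lipschitz drift and additive, possibly degenerate, noise. If paths separate at rate at most $\Lambda$ and laws converge at rate $\lambda$, the optimal exponent of $\eps^{-1}$, for a root mean square error $\eps$, is $\max\{2,1+\Lambda/\lambda\}$. If the transition kernels are also $\theta$-H\"older in the Wasserstein distance, uniformly in time, it is $\max\{2,\min\{1+\Lambda/\lambda,1/\theta\}\}$. The complexity is $\cO(\eps^{-2})$ when $\Lambda<\lambda$ or $\theta>1/2$. In particular it is enough that a contracting coupling exists, even if it is unknown and the paths separate arbitrarily fast. The upper bounds are attained by a branching version of MLMC, and the lower bounds hold for all adaptive randomised algorithms. We also find the optimal exponent when only a stochastic estimate of the drift is available.
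\end{abstract}

\section{Introduction}

Let $\pi$ be the invariant measure of the stochastic differential equation (SDE)
\begin{equation}\label{eq:sde}
dX_t=b(X_t)\,dt+\sigma\,dW_t,\qquad X_0\in\R^d,
\end{equation}
where the matrix $\sigma\in\R^{d\times d}$ may be singular. The task is to compute
\[
\pi(g)=\int_{\R^d}g(x)\,\pi(dx)
\]
for a Lipschitz function $g$, with root mean square error $\eps$. Independent samples from $\pi$ would give complexity\footnote{In upper bounds we count evaluations of $b$ and $g$, random vectors, and operations on vectors in $\R^d$. In lower bounds we count only evaluations of the drift.} $\cO(\eps^{-2})$. In general we have neither samples nor a formula for the density, so the equation has to be discretised. With a single step size and a first order method this leads to $\cO(\eps^{-3})$, even for well behaved equations.

Giles, Majka, Szpruch, Vollmer and Zygalakis \cite{GMSVZ} recovered $\cO(\eps^{-2})$ for the Langevin equation with a strongly concave potential, by extending multilevel Monte Carlo (MLMC) \cite{Giles} to an infinite time interval. Their argument rests on contraction. Solutions driven by the same Brownian motion approach each other, so the distance between a fine and a coarse path stays small uniformly in time. Contraction or confluence of paths also underlies the methods in \cite{GR,PP,EP}.

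Ergodicity is a much weaker property. The law of $X_t$ can converge exponentially fast while nearby paths separate exponentially fast; see \cite{BBP} for examples. The variance of the MLMC corrections then ceases to be small after a short time. The known remedy is to design a better coupling. Fang and Giles \cite{FG} join the two paths by a spring and remove its effect with a Girsanov weight, obtaining $\eps^{-2}$ up to logarithms. This uses non-degenerate noise, as does the reflection coupling \cite{Eberle}. For other equations, contraction in a Wasserstein distance is proved by analytic arguments \cite{HM}, which show that a good coupling exists but do not say how to simulate it.

This leaves two questions. Does an algorithm need access to a contracting coupling? And what does it cost to compute $\pi(g)$ if we know only that the equation is geometrically ergodic? We answer both. Our main results are the following.
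\begin{enumerate}
\item A branching MLMC algorithm which needs only finite time error estimates, with constants that may grow exponentially in time.
\item If paths separate at rate at most $\Lambda$ and laws converge at rate $\lambda$, its complexity is $\cO(\eps^{-2})$ for $\Lambda<\lambda$. Otherwise it is $\eps^{-1-\Lambda/\lambda}$ up to logarithms.
\item If the law of $X_t$ is a $\theta$-H\"older function of $X_0$, uniformly in time, with $\theta>1/2$, the complexity is $\cO(\eps^{-2})$ for every $\Lambda$. This covers every equation in our class for which a contracting coupling exists.
\item Lower bounds for all algorithms, which match the exponents for all $\Lambda$, $\lambda$ and $\theta$. In particular, geometric ergodicity alone does not allow the exponent $2$ when $\Lambda>\lambda$.
\item Matching exponents for stochastic estimates of the drift, as used in Stochastic Gradient Langevin Dynamics (SGLD) \cite{WT}.
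\end{enumerate}

Several ingredients have precedents. Splitting of paths goes back to \cite{KH}. Giles and Haji-Ali \cite{GH} combined repeated branching with MLMC to treat discontinuous payoffs on a fixed time interval. Estimators that call independent copies of themselves inside a telescoping sum appear in multilevel Picard methods \cite{EHJK}. The lower bounds combine Bakhvalov's random bump functions \cite{Bakh} with the transient growth of bidiagonal systems \cite{TE}.

Section~\ref{sec:prel} recalls standard MLMC and states the main theorem. Section~\ref{sec:alg} presents the algorithm and analyses it for a general numerical method. Section~\ref{sec:ex} verifies the assumptions for particular methods, and Section~\ref{sec:sgld} treats SGLD. The lower bounds are proved in Section~\ref{sec:lower}.

\section{Preliminaries}\label{sec:prel}

We write $X_t(x)$ for the solution started at $x$, $P_t(x,\cdot)$ for its law, $\|\cdot\|_q$ for the $L^q$ norm and $\cW_1$ for the $1$-Wasserstein distance. Throughout, $g$ is $1$-Lipschitz and $\eps<1/3$. The positive constants $C$ and $c$ may change from line to line. They depend on the constants in the assumptions, but not otherwise on $d$, and never on $\eps$.

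\subsection{MLMC on a long time interval}

Let $X^\ell_T$ approximate $X_T$ with step size proportional to $2^{-\ell}$. Standard MLMC estimates the terms of
\[
\E g(X_T^n)=\E g(X^0_T)+\sum_{\ell=1}^n\E\big[g(X^\ell_T)-g(X^{\ell-1}_T)\big]
\]
independently, using one Brownian path within each difference. To come within $\eps$ of equilibrium we take $T\approx\lambda^{-1}|\log\eps|$. For a method of strong order one, the variance of the $\ell$-th difference is bounded by $C\min\{1,e^{2\Lambda T}4^{-\ell}\}$. Nothing is gained until $2^\ell$ exceeds $e^{\Lambda T}\approx\eps^{-\Lambda/\lambda}$, and the usual analysis \cite{Giles} gives $\eps^{-2-\Lambda/\lambda}$ up to logarithms. This exponent exceeds $2$ for every $\Lambda>0$.

\subsection{Ergodic SDEs without contraction}

Fix $L\ge1$, $\Lambda,\lambda>0$ and $\theta\in(0,1]$. Let $\cC(L,\Lambda,\lambda,\theta)$ be the class of equations \eqref{eq:sde}, in any dimension, that satisfy the following for all $x,y$ and $t\ge0$.
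\begin{itemize}
\item[\textbf{A0}] The drift is $L$-Lipschitz, $|b(0)|\le L$, and the Hilbert--Schmidt norm of $\sigma$ is at most $L$.
\item[\textbf{A1}] Solutions driven by the same Brownian motion satisfy $\|X_t(x)-X_t(y)\|_2\le Le^{\Lambda t}|x-y|$.
\item[\textbf{A2}] There is an invariant measure $\pi$ with $\cW_1(P_t(x,\cdot),\pi)\le L(1+|x|)e^{-\lambda t}$.
\item[\textbf{A3}] $\cW_1(P_t(x,\cdot),P_t(y,\cdot))\le L(1+|x|+|y|)\,|x-y|^\theta$.
\end{itemize}
Condition \textbf{A1} only gives a name to the rate of separation, since \textbf{A0} implies it with $\Lambda=L$. By \textbf{A1} and \textbf{A2},
\[
\cW_1(P_t(x,\cdot),P_t(y,\cdot))\le\min\big\{Le^{\Lambda t}|x-y|,\;2L(1+|x|+|y|)e^{-\lambda t}\big\}.
\]
A weighted geometric mean shows that \textbf{A3} always holds, after doubling $L$, with the exponent
\begin{equation}\label{eq:theta0}
\theta_0=\frac{\lambda}{\lambda+\Lambda}.
\end{equation}
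The second bound also shows that \textbf{A3} for one exponent implies it for all smaller ones, again after doubling $L$. We therefore take $\theta\in[\theta_0,1]$. The case $\theta=\theta_0$ assumes nothing beyond a Lipschitz drift and geometric ergodicity. At the other end, \textbf{A2} and \textbf{A3} with $\theta=1$ follow from
\begin{equation}\label{eq:contr}
\cW_1(P_t(x,\cdot),P_t(y,\cdot))\le Ce^{-\lambda t}|x-y|,
\end{equation}
that is, from the existence of some contracting coupling.

Our main theorem says that the optimal exponent is $\max\{2,1/\theta\}$.

\begin{theorem}\label{th:main}
Let $\Lambda,\lambda>0$, $\theta\in[\theta_0,1]$ and $\eta>0$.
\begin{itemize}
\item[(i)] For every $L$ there is an algorithm that computes $\pi(g)$ with root mean square error at most $\eps$ on $\cC(L,\Lambda,\lambda,\theta)$, with complexity at most
\[
\begin{cases}
C\eps^{-2},&\text{if }\Lambda<\lambda,\\
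C\eps^{-2}\min\{d,|\log\eps|\}^{C},&\text{if }\theta>1/2,\\
C\eps^{-1/\theta-\eta},&\text{if }\theta\le1/2.
\end{cases}
\]
If $\Lambda\ge\lambda$, the complexity $C\eps^{-1-\Lambda/\lambda}|\log\eps|^3$ is also achievable.
\item[(ii)] There is an $L$ such that, for all small $\eps$, every adaptive randomised algorithm with root mean square error at most $\eps$ on $\cC(L,\Lambda,\lambda,\theta)$ makes at least
\[
c\,\eps^{-\max\{2,1/\theta\}+\eta}
\]
evaluations of $b$, in expectation, for some equation in the class. This holds even if $\sigma$ is known, $g$ is a known coordinate function and $d\le C|\log\eps|$.
\end{itemize}
\end{theorem}

For an $m$-strongly concave potential with Lipschitz gradient, as in \cite{GMSVZ}, we may take $\lambda=m$ and any $\Lambda>0$. That setting belongs to the first case.

\subsection{Branching in time}

Two observations take the place of contraction. We describe them informally, writing $t$ for the time that remains until $g$ is evaluated.

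First, the state at that moment affects the expected result only through $P_tg$, which is within $\cO(e^{-\lambda t})$ of a constant. So about $\eps^{-2}e^{-2\lambda t}$ particles suffice, provided that they branch later. A step size $e^{-(\Lambda+\lambda)t}$ keeps the strong error over the remaining time at the same level $e^{-\lambda t}$. We thus begin with a few accurate particles and finish with many crude ones. The work at remaining time $t$ is about $\eps^{-2}e^{(\Lambda-\lambda)t}$, which explains the threshold $\Lambda=\lambda$.

Second, a fine and a coarse path need not stay together until the end. If they are close at an intermediate time, then by \textbf{A3} their conditional expectations are close. We can stop the coupling there, and pass the fine and the coarse endpoints to independent copies of the algorithm. Each such stage multiplies the number of copies by a constant, and $\cO(\log|\log\eps|)$ stages turn out to be enough.

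\section{Branching MLMC}\label{sec:alg}

\subsection{Description of the algorithm}

As in \cite{GMSVZ}, we work with general one step operators, and in this section time is an integer. Let $(\xi_t)$ be i.i.d.\ random inputs. The exact chain and its approximation on level $\ell\ge0$ are
\[
X_{t+1}=S(X_t,\xi_{t+1}),\qquad X^\ell_{t+1}=S_\ell(X^\ell_t,\xi_{t+1}),
\]
with transition operators $P_t$ and $P^\ell_t$. We assume that two levels $\ell'\le\ell$ can be simulated jointly up to time $t$ at cost at most $Ct2^\ell$.

The algorithm uses times $0=T_0<T_1<\dots<T_K$, levels $\ell_0\le\dots\le\ell_K$ and an integer $r\ge0$. For each $1\le k\le K$ it also uses intermediate levels
\[
m_{k,0}\le m_{k,1}\le\dots\le m_{k,r}=\ell_{k-1}.
\]
Put $\tau_k=T_k-T_{k-1}$ and $u_k=P^{\ell_k}_{T_k}g$, so that $u_0=g$. By the Markov property,
\begin{equation}\label{eq:tele}
u_k=P^{m_{k,0}}_{\tau_k}u_{k-1}
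+\sum_{j=1}^r\big(P^{m_{k,j}}_{\tau_k}-P^{m_{k,j-1}}_{\tau_k}\big)u_{k-1}
+\big(P^{\ell_k}_{T_k}-P^{\ell_{k-1}}_{T_k}\big)g.
\end{equation}
We number the terms on the right by $j=0,1,\dots,r+1$ and give term $j$ a sample size $N_{k,j}$. We require $N_{k,0}\ge1$. For $j\ge1$, the choice $N_{k,j}=0$ means that the term is omitted.

\begin{algo}\label{alg}
The procedure $\cA_k$ takes an empirical measure $\nu$ and estimates $\nu(u_k)$. Set $\cA_0(\nu)=\nu(g)$. For $k\ge1$ proceed as follows, using for every sample a new starting point $z$ drawn from $\nu$ and new random inputs.
\begin{enumerate}
\item Generate $N_{k,0}$ samples of $X^{m_{k,0}}_{\tau_k}(z)$. Let $\nu_0$ be their empirical measure.
\item For $1\le j\le r$, generate $N_{k,j}$ samples of the pair $\big(X^{m_{k,j}}_{\tau_k}(z),X^{m_{k,j-1}}_{\tau_k}(z)\big)$. Let $\nu^f_j$ and $\nu^c_j$ be the empirical measures of the fine and the coarse endpoints.
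\item Let $\Delta$ be the average of $N_{k,r+1}$ samples of $g(X^{\ell_k}_{T_k}(z))-g(X^{\ell_{k-1}}_{T_k}(z))$.
\item Using independent randomness in each call, return
\[
\cA_k(\nu)=\cA_{k-1}(\nu_0)+\sum_{j=1}^r\big[\cA_{k-1}(\nu^f_j)-\cA_{k-1}(\nu^c_j)\big]+\Delta .
\]
\end{enumerate}
The estimator of $\pi(g)$ is $\cA_K(\delta_{x_0})$, for a fixed point $x_0$.
\end{algo}

A particle branches when it is drawn several times as a starting point. The procedure $\cA_k$ is called at most $B_k=(2r+1)^{K-k}$ times.

\subsection{Convergence analysis}

\subsubsection{Sufficient conditions}

\begin{assumption}
There are a function $V\ge1$ and constants $q\ge4$ and $\beta,\Lambda,\lambda>0$ such that the following hold for all $x$, $t\ge0$ and $\ell\ge0$.
\begin{itemize}
\item[\textbf{H0}] $\|V(Y_t)\|_q\le CV(x)$ for every chain $Y$ that starts at $x$ and uses a deterministic sequence of levels.
\item[\textbf{H1}] $\|X^\ell_t(x)-X_t(x)\|_2\le CV(x)\,e^{\Lambda t}\,2^{-\beta\ell/2}$.
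\item[\textbf{H2}] $|P_tg(x)-\pi(g)|\le CV(x)\,e^{-\lambda t}$.
\end{itemize}
\end{assumption}

When $r\ge1$ we use one more condition.
\begin{itemize}
\item[\textbf{H3}] For some $\theta\in(0,1)$ with $2/(1-\theta)\le q$, and all $x,y$ and $t\ge0$,
\[
|P_tg(x)-P_tg(y)|\le C\big(V(x)+V(y)\big)|x-y|^\theta .
\]
\end{itemize}
Conditions \textbf{H2} and \textbf{H3} concern only the exact chain. The numerical method is not assumed to be ergodic.

Define $e_k=e^{\Lambda T_k}2^{-\beta\ell_{k-1}/2}$ and
\[
v_{k,0}=e^{-\lambda T_{k-1}}+e_k,\qquad
v_{k,j}=\big(e^{\Lambda\tau_k}2^{-\beta m_{k,j-1}/2}\big)^\theta+e_k\quad(1\le j\le r),\qquad
v_{k,r+1}=e_k .
\]

\begin{theorem}\label{th:error}
Assume \textbf{H0}--\textbf{H2}, and also \textbf{H3} if $r\ge1$. Then
\[
\|\cA_K(\delta_{x_0})-\pi(g)\|_2\le C\Bigg[e^{-\lambda T_K}+e_K+\sum_{N_{k,j}=0}B_kv_{k,j}
+\bigg(\sum_{N_{k,j}>0}\frac{B_kv_{k,j}^2}{N_{k,j}}\bigg)^{1/2}\Bigg],
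\]
where $C$ depends only on $V(x_0)$ and the constants in the assumptions.
\end{theorem}

\begin{proof}
Since $T_{k-1}\le T_k$ and $\ell_{k-1}\le\ell_k$, condition \textbf{H1} gives
\begin{equation}\label{eq:u}
|u_{k-1}-P_{T_{k-1}}g|\le Ce_kV,\qquad |u_k-P_{T_k}g|\le Ce_kV .
\end{equation}
Together with \textbf{H2} this yields $|u_K(x_0)-\pi(g)|\le C(e^{-\lambda T_K}+e_K)$. It remains to compare the estimator with $u_K(x_0)$.

We first bound a single sample with a fixed starting point $z$. By \eqref{eq:u}, \textbf{H2} and \textbf{H0},
\begin{equation}\label{eq:s0}
\big\|u_{k-1}\big(X^{m_{k,0}}_{\tau_k}(z)\big)-\pi(g)\big\|_2\le CV(z)\,v_{k,0}.
\end{equation}
Let $(Y,Y')$ be the pair in Step 2. By \eqref{eq:u}, \textbf{H3} and H\"older's inequality, followed by \textbf{H1} and \textbf{H0},
\begin{equation}\label{eq:sj}
\begin{split}
\|u_{k-1}(Y)-u_{k-1}(Y')\|_2
&\le C\big(\|Y-Y'\|_2^\theta+e_k\big)\,\|V(Y)+V(Y')\|_{2/(1-\theta)}\\
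&\le CV(z)^2\,v_{k,j}.
\end{split}
\end{equation}
Finally, \textbf{H1} gives
\begin{equation}\label{eq:sr}
\big\|g(X^{\ell_k}_{T_k}(z))-g(X^{\ell_{k-1}}_{T_k}(z))\big\|_2\le CV(z)\,v_{k,r+1}.
\end{equation}

Now consider one call $\cA_k(\nu)$. Let $a_j$ be the integral of term $j$ in \eqref{eq:tele} with respect to $\nu$, so that $\sum_ja_j=\nu(u_k)$. Put
\[
\hat a_0=\nu_0(u_{k-1}),\qquad
\hat a_j=\nu^f_j(u_{k-1})-\nu^c_j(u_{k-1})\quad(1\le j\le r),\qquad
\hat a_{r+1}=\Delta,
\]
with $\hat a_j=0$ for an omitted term. Then
\[
\cA_k(\nu)-\nu(u_k)=\sum_{j=0}^{r+1}(\hat a_j-a_j)+\sum_{\nu'}\pm\big[\cA_{k-1}(\nu')-\nu'(u_{k-1})\big],
\]
where $\nu'$ runs over the measures passed on in Step 4. The calls to $\cA_0$ make no error. By induction, $\cA_K(\delta_{x_0})-u_K(x_0)$ is the sum of the quantities $\pm(\hat a_j-a_j)$ over all calls and all $j$. The tree of calls and the signs are deterministic.

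A point drawn from the input $\nu$ of a given call has the law of a chain that starts at $x_0$ and uses a deterministic sequence of levels. Hence $\E\,\nu(V^4)\le C$ by \textbf{H0}.

For an omitted term, \eqref{eq:sj} or \eqref{eq:sr} gives $|a_j|\le Cv_{k,j}\nu(V^2)$, and so $\|a_j\|_2\le Cv_{k,j}$. The triangle inequality produces the first sum in the theorem.

List the remaining terms so that each call precedes the calls that it makes. Given all earlier samples, $\hat a_j$ is an average of $N_{k,j}$ i.i.d.\ variables with mean $a_j$. The differences $\hat a_j-a_j$ are therefore orthogonal. By \eqref{eq:s0}--\eqref{eq:sr}, their conditional variances are at most $Cv_{k,j}^2\nu(V^4)/N_{k,j}$. This produces the second sum.
\end{proof}

\subsubsection{Choice of parameters}

Up to a constant, one sample of term $j$ costs
\[
c_{k,j}=\tau_k2^{m_{k,j}}\quad(0\le j\le r),\qquad c_{k,r+1}=T_k2^{\ell_k}.
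\]
Once we have decided which terms to keep, we allocate samples as in \cite{Giles}:
\[
\Sigma=\sum_{\text{kept}}B_kv_{k,j}\sqrt{c_{k,j}},\qquad
N_{k,j}=\big\lceil\eps^{-2}\,\Sigma\,v_{k,j}/\sqrt{c_{k,j}}\,\big\rceil .
\]
The last term in Theorem~\ref{th:error} is then at most $\eps$, and the total cost is at most
\begin{equation}\label{eq:cost}
C\Big(\eps^{-2}\Sigma^2+\sum_{\text{kept}}B_kc_{k,j}\Big).
\end{equation}
It is enough to obtain an error $C\eps$, since $\eps$ can be rescaled. For $s\ge0$, let $\langle s\rangle$ be the least level $\ell$ with $2^{-\beta\ell/2}\le e^{-s}$. Note that $2^{\langle s\rangle}\le2e^{2s/\beta}$.

\begin{theorem}\label{th:ergodic}
Assume \textbf{H0}--\textbf{H2} and let $p=\frac2\beta\big(1+\frac\Lambda\lambda\big)$. Algorithm~\ref{alg} with $r=0$ achieves root mean square error $\eps$ with complexity at most
\[
\begin{cases}
C\eps^{-2},&p<2,\\
C\eps^{-2}|\log\eps|^3,&p=2,\\
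C\eps^{-p}|\log\eps|,&p>2.
\end{cases}
\]
\end{theorem}

\begin{proof}
Take $T_k=k$, $\ell_k=\langle(\Lambda+\lambda)k\rangle$ and $K=\lceil\lambda^{-1}|\log\eps|\rceil$, and keep all terms. Then $B_k=1$, and for $j=0,1$,
\[
e_k\le v_{k,j}\le Ce^{-\lambda k},\qquad c_{k,j}\le Cke^{p\lambda k}.
\]
Theorem~\ref{th:error} gives an error $C\eps$. In \eqref{eq:cost} we have $\Sigma\le C\sum_{k\le K}\sqrt k\,e^{(p/2-1)\lambda k}$, and the second sum is at most $CK\eps^{-p}$. The three cases follow.
\end{proof}

Under \textbf{H3} the rate $\Lambda$ disappears from the power of $\eps$.

\begin{theorem}\label{th:holder}
Assume \textbf{H0}--\textbf{H3}, let $0<\theta'<\theta$ and put $p=2/(\beta\theta')$. Algorithm~\ref{alg} achieves root mean square error $\eps$ with complexity at most $C\eps^{-\max\{2,p\}}|\log\eps|^C$.
\end{theorem}

\begin{proof}
Choose $\rho>1$ so close to $1$ that
\begin{equation}\label{eq:rho}
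\theta\big(1-(\rho-1)\Lambda/\lambda\big)\ge\theta'\rho .
\end{equation}
Then $\theta'\rho<1$, so we can choose $r\ge1$ with
\begin{equation}\label{eq:r}
\lambda\rho^r-\Lambda\rho\ge\theta'\lambda\rho^{r+1}.
\end{equation}
Neither choice depends on $\eps$. Set
\[
T_k=\lfloor\rho T_{k-1}\rfloor+1,\qquad
s_{k,j}=\lambda\rho^jT_{k-1},\qquad
m_{k,j}=\langle s_{k,j}\rangle,\qquad
\ell_k=\langle\lambda\rho^rT_k\rangle .
\]
We claim that for $0\le j\le r+1$,
\begin{equation}\label{eq:vc}
v_{k,j}\le Ce^{-\theta's_{k,j}},\qquad c_{k,j}\le CT_k\,e^{p\theta's_{k,j}}.
\end{equation}
The bound on $c_{k,j}$ follows from $p\theta'=2/\beta$ and $T_k\le\rho T_{k-1}+1$. By \eqref{eq:r},
\[
e_k\le Ce^{-(\lambda\rho^r-\Lambda\rho)T_{k-1}}\le Ce^{-\theta's_{k,r+1}}\le Ce^{-\theta's_{k,j}}.
\]
As $e^{-\lambda T_{k-1}}=e^{-s_{k,0}}$, this settles $j=0$ and $j=r+1$. For $1\le j\le r$ we use $\tau_k\le(\rho-1)T_{k-1}+1$ and $\lambda T_{k-1}\le s_{k,j-1}$. With \eqref{eq:rho} these give
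\[
\theta\big(s_{k,j-1}-\Lambda\tau_k\big)\ge\theta\big(1-(\rho-1)\Lambda/\lambda\big)s_{k,j-1}-\Lambda\ge\theta's_{k,j}-\Lambda,
\]
which proves \eqref{eq:vc}.

Let $K$ be the first index with $e^{-\theta'\lambda T_K}\le\eps$. Since $s_{K,r+1}\ge\lambda(T_K-1)$, we have $e^{-\lambda T_K}+e_K\le C\eps$. Moreover $\rho^{K-1}\le T_K\le C|\log\eps|$. The total number of terms in all calls is therefore at most
\[
B:=(r+2)\sum_{k=1}^KB_k\le C|\log\eps|^C .
\]
Omit the term $(k,j)$ exactly when $e^{-\theta's_{k,j}}<\eps/B$. By the choice of $K$, no term with $j=0$ is omitted. The omitted terms contribute at most $C\eps$ in Theorem~\ref{th:error}, so the error is at most $C\eps$.

Each kept term has $1\le e^{\theta's_{k,j}}\le B/\eps$. By \eqref{eq:vc},
\[
c_{k,j}\le CT_K(B/\eps)^p,\qquad v_{k,j}^2c_{k,j}\le CT_K(B/\eps)^{\max\{0,p-2\}}.
\]
Substituting in \eqref{eq:cost} completes the proof.
\end{proof}

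\section{Examples of numerical methods}\label{sec:ex}

\subsection{From finite time estimates to the assumptions}

In this subsection $\sigma$ may depend on the state, provided that it is Lipschitz and bounded in the Hilbert--Schmidt norm. Take as the unit of time $t_0=\lambda^{-1}\log(4L)$, and let $S(x)=X_{t_0}(x)$. Let $S^h(x)$ be the result of a numerical method over $[0,t_0]$, with a step $h$ that divides $t_0$. Level $\ell$ uses the step $h_02^{-\ell}$. The input $\xi_t$ consists of the Brownian path on one unit of time and any auxiliary randomness, the latter being independent between levels.

\begin{lemma}\label{lem:verify}
Assume \textbf{A0}--\textbf{A2}. Suppose that for all $q\ge2$ and all such $h$,
\begin{equation}\label{eq:finite}
\|S^h(x)-S(x)\|_q\le C_q(1+|x|)\,h^{\beta/2}.
\end{equation}
Fix $n\ge1$ and $q\ge4$. If $h_0$ is small enough, then \textbf{H0}--\textbf{H2} hold with $V(x)=(1+|x|)^n$ and with rates $\Lambda t_0$ and $\lambda t_0$.
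\end{lemma}

\begin{proof}
Condition \textbf{H2} is immediate. Taking $t=0$ and $x=0$ in \textbf{A2} shows that the first moment of $\pi$ is at most $L$. Hence $\E|S(x)|\le L+(1+|x|)/4$.

Let $\bar x$ be the solution at time $t_0$ of the equation without noise, started at $x$. The inequalities of Gronwall and Burkholder give $\|S(x)-\bar x\|_{nq}\le C$, uniformly in $x$. Therefore $|\bar x|\le|x|/4+C$ and $\|S(x)\|_{nq}\le|x|/4+C$. By \eqref{eq:finite}, for small $h_0$ and every $\ell$,
\[
\|S_\ell(x)\|_{nq}\le|x|/2+C .
\]
Iterating this bound proves \textbf{H0}.

For \textbf{H1}, let $Z_s$ be the state after $t$ units of time of the chain that uses $S_\ell$ for the first $s$ units and $S$ afterwards. By \textbf{A1}, \eqref{eq:finite} and the moment bound,
\[
\|Z_{s+1}-Z_s\|_2\le Ce^{\Lambda t_0(t-s-1)}(1+|x|)\,2^{-\beta\ell/2}.
\]
Sum over $0\le s<t$.
\end{proof}

The change of time unit does not affect the ratio $\Lambda/\lambda$.

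\subsection{Randomised Euler method}

For constant $\sigma$, strong order one can be obtained without differentiability by evaluating the drift at a random time, as in \cite{KW,SL}. Let $U_i$ be independent and uniform on $[0,1]$, and set
\begin{equation}\label{eq:reuler}
x_{i+1}=x_i+h\,b\big(x_i+\sigma(W_{(i+U_i)h}-W_{ih})\big)+\sigma(W_{(i+1)h}-W_{ih}).
\end{equation}

\begin{lemma}\label{lem:reuler}
Under \textbf{A0}, the method \eqref{eq:reuler} satisfies \eqref{eq:finite} with $\beta=2$.
\end{lemma}

\begin{proof}
Write $s_i=(i+U_i)h$ and $w_i=\sigma(W_{s_i}-W_{ih})$. Then $x_n-X_{nh}$ is the sum over $i<n$ of
\[
h\big[b(x_i+w_i)-b(X_{ih}+w_i)\big]+h\big[b(X_{ih}+w_i)-b(X_{s_i})\big]
+\Big[h\,b(X_{s_i})-\int_{ih}^{(i+1)h}b(X_s)\,ds\Big].
\]
The first term is at most $Lh|x_i-X_{ih}|$. The second has $L^q$ norm at most $C(1+|x|)h^2$, because $X_{s_i}-X_{ih}-w_i=\int_{ih}^{s_i}b(X_s)\,ds$. The third has $L^q$ norm at most $C(1+|x|)h^{3/2}$. Given $W$, the third terms are independent and centred, so by Burkholder's inequality their sum has $L^q$ norm at most $C(1+|x|)h$. The discrete Gronwall inequality completes the proof.
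\end{proof}

For this method the logarithms in Theorem~\ref{th:holder} can be traded for a power of the dimension. They matter only in the last few stages, where a tabulated control variate is affordable.

\begin{lemma}\label{lem:nolog}
Assume \textbf{A0}. Suppose that \eqref{eq:reuler} satisfies \textbf{H0}--\textbf{H3} with $\beta=2$, $\theta>1/2$ and $V(x)\ge1+|x|$. Then root mean square error $\eps$ can be achieved with complexity at most $C\eps^{-2}\min\{d,|\log\eps|\}^C$.
\end{lemma}

\begin{proof}
Fix $\theta'\in(1/2,\theta)$, so that $p=1/\theta'<2$. If $|\log\eps|\le C_0d^2$, the claim follows from Theorem~\ref{th:holder}. Assume from now on that $|\log\eps|>C_0d^2$, where $C_0$ is a large constant, and use the parameters from the proof of that theorem. By \eqref{eq:vc},
\[
v_{k,j}\sqrt{c_{k,j}}\le C\sqrt{T_K}\,e^{-(\theta'-1/2)\lambda T_{k-1}}.
\]
Let $k_0$ be the first index with $T_{k_0}\ge C_1\log|\log\eps|$. For $C_1$ large, the stages $k>k_0$ contribute at most $C$ to $\Sigma$. For $C_0$ large, $k_0<K$. We now replace the procedure $\cA_{k_0}$.

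Let $Y(z)=X^{\ell_{k_0}}_{T_{k_0}}(z)$. Each step of \eqref{eq:reuler} is a function of the state, of a uniform variable $U$ and of two standard Gaussian vectors $G,G'$, through
\[
W_{Uh}=\sqrt{Uh}\,G,\qquad W_h=W_{Uh}+\sqrt{(1-U)h}\,G'.
\]
Let $1/\zeta$ be a positive integer, and let $\mathcal R$ round each coordinate to the nearest point of $\zeta\mathbb Z\cap[-1/\zeta,1/\zeta]$. Comparing $\mathcal R$ with the projection onto the cube $[-1/\zeta,1/\zeta]^d$ gives
\[
|\mathcal R(x)-y|\le|x-y|+\zeta|y|^2+\zeta\sqrt d .
\]
Define $\bar Y(z)$ in the same way as $Y(z)$, but apply $\mathcal R$ to the starting point, to $U,G,G'$ and to the state after each step. One step is $(1+Lh)$-Lipschitz in the state. The number of steps, and the factor $e^{CT_{k_0}}$ that bounds the growth of errors and of fourth moments, are at most $C|\log\eps|^C$. Hence
\[
\|Y(z)-\bar Y(z)\|_2\le C|\log\eps|^C\,d\sqrt\zeta\;V(z)^2 .
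\]

The rounded chain has finitely many states and inputs. The function $\bar u(z)=\E g(\bar Y(z))$ can therefore be tabulated once, by backward recursion, at cost at most $C|\log\eps|^C(3/\zeta^2)^{3d+1}$. Redefine $\cA_{k_0}(\nu)$ as $\nu(\bar u)$ plus a sample average of $g(Y(z))-g(\bar Y(z))$, with $z$ drawn from $\nu$. This has conditional mean $\nu(u_{k_0})$. So the proof of Theorem~\ref{th:error} and the bound \eqref{eq:cost} apply, with this single term in place of the stages $k\le k_0$.

Take $\zeta$ of order $(d|\log\eps|)^{-C_2}$ with $C_2$ large. The new term then contributes at most $C$ to $\Sigma$, so $\Sigma\le C$. The second sum in \eqref{eq:cost} is at most $C\eps^{-p}|\log\eps|^C\le C\eps^{-2}$. The table costs at most $(d|\log\eps|)^{Cd}$, which is less than $\eps^{-1}$ when $C_0$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(i)]
Take $x_0=0$ and $V(x)=1+|x|$. Lemmas~\ref{lem:verify} and~\ref{lem:reuler} give \textbf{H0}--\textbf{H2} with $\beta=2$. Theorem~\ref{th:ergodic}, with $p=1+\Lambda/\lambda$, proves the first case and the final statement. Condition \textbf{A3} gives \textbf{H3}; if $\theta=1$, we first lower it to $3/4$. The second case is then Lemma~\ref{lem:nolog}. The third is Theorem~\ref{th:holder} with $\theta'$ close to $\theta$.
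\end{proof}

\subsection{Multiplicative noise and smoothing}

Condition \textbf{H3} is a statement about all times, but it follows from smoothing at a single time. Bounds such as \eqref{eq:tv} below are the usual outcome of Malliavin calculus for uniformly elliptic or hypoelliptic equations.

\begin{corollary}\label{cor:tv}
Let $b$ and $\sigma$ be Lipschitz, let $\sigma$ be bounded, and assume \textbf{A2}. Suppose that either \eqref{eq:contr} holds, or for some $s>0$ and $n\ge0$,
\begin{equation}\label{eq:tv}
\|P_s(x,\cdot)-P_s(y,\cdot)\|_{TV}\le C(1+|x|+|y|)^n|x-y|.
\end{equation}
Then $\pi(g)$ can be computed with complexity $\cO(\eps^{-2-\eta})$ for every $\eta>0$. If $\sigma$ is constant, the complexity is $\cO(\eps^{-2})$. Here the constants depend on the equation.
\end{corollary}

\begin{proof}
Condition \textbf{A1} holds for some $\Lambda$, by Gronwall's inequality. The Euler--Maruyama method satisfies \eqref{eq:finite} with $\beta=1$, which is its classical strong error bound. By Lemma~\ref{lem:verify}, Theorem~\ref{th:holder} and Lemma~\ref{lem:nolog}, it remains to check \textbf{H3} for every $\theta<1$.

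This is clear under \eqref{eq:contr}. Under \eqref{eq:tv}, take $V(x)=(1+|x|)^{n+1}$. For $t\le s$ use \textbf{A1}. For $t>s$, the function $f=P_{t-s}g-\pi(g)$ satisfies $|f(x)|\le L(1+|x|)$. If $(Y,Y')$ is a maximal coupling of $P_s(x,\cdot)$ and $P_s(y,\cdot)$, then
\[
|P_tg(x)-P_tg(y)|\le\PP(Y\ne Y')^\theta\,\|f(Y)-f(Y')\|_{1/(1-\theta)}\le C\big(V(x)+V(y)\big)|x-y|^\theta.\qedhere
\]
\end{proof}

The maximal coupling appears only in the proof. The algorithm never simulates it.

\section{Branching MLMC for SGLD}\label{sec:sgld}

Suppose now that $\sigma$ is constant and that each evaluation of the drift returns $\hat b(x,\omega)$, with a new independent $\omega$. We assume that
\begin{equation}\label{eq:noisy}
\E\,\hat b(x,\omega)=b(x),\qquad\|\hat b(x,\omega)-b(x)\|_q\le C_q(1+|x|)\quad\text{for all }q\ge2 .
\end{equation}
We use the Euler method with $\hat b$ in place of $b$. In this setting the optimal exponent is $2/\theta$.

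\begin{theorem}\label{th:sgld}
Let $\Lambda,\lambda>0$, $\theta\in[\theta_0,1]$ and $\eta>0$.
\begin{itemize}
\item[(i)] Under \eqref{eq:noisy}, Algorithm~\ref{alg} achieves root mean square error $\eps$ on $\cC(L,\Lambda,\lambda,\theta)$ with complexity at most $C\eps^{-2/\theta-\eta}$.
\item[(ii)] For some $L$ and all small $\eps$, every algorithm with this error needs at least $c\,\eps^{-2/\theta+\eta}$ evaluations of $\hat b$, in expectation, for some equation in the class. This holds even if $\hat b-b$ is a standard Gaussian variable in a single coordinate.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of (i)]
The scheme differs from the Euler method by the martingale $\sum_ih\,(\hat b(x_i,\omega_i)-b(x_i))$. By the inequalities of Burkholder and Gronwall, the iterates on $[0,t_0]$ have $L^q$ norm at most $C(1+|x|)$, and the martingale has $L^q$ norm at most $C(1+|x|)h^{1/2}$. Another application of Gronwall's inequality gives \eqref{eq:finite} with $\beta=1$. Now apply Lemma~\ref{lem:verify} and Theorem~\ref{th:holder}, lowering $\theta$ slightly if it equals $1$.
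\end{proof}

Part (ii) is proved in Section~\ref{subsec:noisy}.

\begin{remark}
Let $\sigma=\sqrt2\,I$ and let $b$ be the gradient of a log-posterior whose prior and likelihood terms have Lipschitz gradients. The subsampled gradient of SGLD satisfies \eqref{eq:noisy}. Suppose that, for some $m,R>0$, we have $\langle b(x)-b(y),x-y\rangle\le-m|x-y|^2$ whenever $|x-y|\ge R$. Eberle \cite{Eberle} proved that \eqref{eq:contr} then holds. So we obtain complexity $\cO(\eps^{-2-\eta})$ without log-concavity, using independent subsamples on the different levels. As in \cite{GMSVZ}, the size of the data set is treated as fixed; see \cite{truecost,MNSWZ} for its effect on the cost of SGLD.
\end{remark}

\section{Lower bounds}\label{sec:lower}

We hide a small quantity in the drift, where it is expensive to detect, and let the equation amplify it. The amplification has to be large, but it must not spoil the constant in \textbf{A2}.

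\subsection{An ergodic amplifier}

Fix $\Lambda,\lambda>0$, an integer $D\ge1$ and $M\ge\max\{1,4\lambda\}$. In this section constants may depend on these four numbers. For an integer $n\ge0$ put
\[
\alpha=\frac{2\lambda}M,\qquad\Gamma=\frac{M+\Lambda}{M-\lambda},\qquad
\delta_0=\Gamma^{-n/(1-\alpha)},\qquad\delta_k=\delta_0\Big(1+\frac\Lambda M\Big)^k\quad(k\le n).
\]
For $n\ge1$ we have
\begin{equation}\label{eq:pM}
\delta_0=\delta_n^{\,p_M},\qquad
p_M=\Big(1-\frac{(1-\alpha)\log(1+\Lambda/M)}{\log\Gamma}\Big)^{-1}\longrightarrow1+\frac\Lambda\lambda\quad\text{as }M\to\infty .
\end{equation}
In particular, the last value $\delta_n$ decreases geometrically with the length $n$.

Write $[z]_a=\max\{-a,\min\{z,a\}\}$. Given $f:\R^D\to\R$, consider the following equation for $(y,z_0,\dots,z_n)\in\R^D\times\R^{n+1}$:
\begin{equation}\label{eq:amp}
\begin{aligned}
dy&=-My\,dt+dW_t,\\
dz_0&=\big(-Mz_0+f(y)\big)\,dt,\\
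dz_k&=\big(-Mz_k+(M+\Lambda)[z_{k-1}]_{\delta_{k-1}}\big)\,dt,\qquad1\le k\le n.
\end{aligned}
\end{equation}
The function $g$ will always be the last coordinate $z_n$.

\begin{lemma}\label{lem:amp}
There is an $L$, independent of $n$, such that \eqref{eq:amp} satisfies \textbf{A0}--\textbf{A2} for every $1$-Lipschitz $f$ with $|f(0)|\le M$. If $n=0$, it also satisfies \textbf{A3} with $\theta=1$. If $n\ge1$, then
\begin{equation}\label{eq:gain}
\pi(z_n)=\delta_n\,\pi\big([z_0/\delta_0]_1\big).
\end{equation}
\end{lemma}

\begin{proof}
The map $x\mapsto b(x)+Mx$ is $(M+\Lambda)$-Lipschitz, because its components depend on disjoint groups of variables. This gives \textbf{A0}. It also gives $\langle b(x)-b(x'),x-x'\rangle\le\Lambda|x-x'|^2$, and hence \textbf{A1}.

Solving the equations one after another from time $-\infty$ produces a stationary solution. It satisfies $|z_k|\le\delta_k$ for $k\ge1$. Since $\sum_k\delta_k\le C\delta_n\le C$, its first moment is bounded uniformly in $n$. Taking expectations in \eqref{eq:amp} gives $\pi(z_k)=(1+\Lambda/M)\,\pi([z_{k-1}]_{\delta_{k-1}})$. For $k\ge2$ the truncation is inactive, and \eqref{eq:gain} follows.

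Now take two solutions with the same noise and initial distance $R$. We mark the second by a prime. Then
\[
|y-y'|(t)\le Re^{-Mt},\qquad|z_0-z_0'|(t)\le R(1+t)e^{-Mt}\le2Re^{-Mt/2}.
\]
This proves the claims for $n=0$. For general $n$, put
\[
\chi_k(t)=\min\{2,\,|z_k-z'_k|(t)/\delta_k\},\qquad\bar\chi_k=\sup_{t\ge0}e^{\lambda t}\chi_k(t).
\]
Since $(M+\Lambda)\delta_{k-1}=M\delta_k$, for $k\ge1$ we have
\begin{equation}\label{eq:duh}
\begin{split}
|z_k-z'_k|(t)&\le e^{-Mt}|z_k-z'_k|(0)+\delta_kM\int_0^te^{-M(t-s)}\chi_{k-1}(s)\,ds\\
&\le e^{-Mt}|z_k-z'_k|(0)+\delta_k\frac M{M-\lambda}\,\bar\chi_{k-1}\,e^{-\lambda t}.
\end{split}
\end{equation}
As $\alpha\le1$, we also have $\min\{2,\,2Re^{-Mt/2}/\delta_0\}\le2(R/\delta_0)^\alpha e^{-\lambda t}$. Therefore
\[
\bar\chi_0\le2(R/\delta_0)^\alpha,\qquad\bar\chi_k\le2(R/\delta_0)^\alpha+\frac M{M-\lambda}\,\bar\chi_{k-1},
\]
and so $\bar\chi_k\le C(R/\delta_0)^\alpha\big(M/(M-\lambda)\big)^k$. The last term in \eqref{eq:duh} is thus at most
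\[
CR^\alpha\delta_0^{1-\alpha}\,\Gamma^ke^{-\lambda t}=CR^\alpha\,\Gamma^{k-n}e^{-\lambda t}.
\]
Summing over $k\le n$, the distance between the two solutions is at most $C(R+R^\alpha)e^{-\lambda t}$. Taking one of them to be stationary proves \textbf{A2}.
\end{proof}

\subsection{Exact evaluations of the drift}

Let $1/w$ be an integer, and divide $[0,1]^D$ into cubes $Q$ of side $w$. For signs $\epsilon_Q\in\{-1,1\}$ put
\[
\psi_Q(y)=\operatorname{dist}(y,\R^D\setminus Q),\qquad f=\sum_Q\epsilon_Q\psi_Q .
\]
This function is $1$-Lipschitz and $f(0)=0$. The stationary law of $y$ is Gaussian, with density bounded above and below on $[0,1]^D$. Hence
\begin{equation}\label{eq:bump}
cw^{D+1}\le\pi(\psi_Q)\le Cw^{D+1}.
\end{equation}
For $0<\mu\le1/2$, let $\PP_\pm$ be the law under which the signs are independent with mean $\pm\mu$.

\begin{lemma}\label{lem:test}
Suppose that $\PP_\pm\big(\pm\pi(g)\ge a\big)\ge0.9$ for both signs, where $a>0$. Let an algorithm have root mean square error at most $a/5$, and make at most $N$ evaluations of $b$ in expectation, for every choice of $(\epsilon_Q)$. Then $N\ge\mu^{-2}/125$.
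\end{lemma}

\begin{proof}
Stop the algorithm if it attempts more than $25N$ evaluations. By Markov's inequality, under $\PP_\pm$ it returns a number of sign $\pm$ with probability at least $0.9-0.04-0.04=0.82$. The two laws of its output are therefore at total variation distance at least $0.64$.

An evaluation of $b$ reveals at most one $\epsilon_Q$. The two laws of $\epsilon_Q$ have relative entropy $\mu\log\frac{1+\mu}{1-\mu}\le4\mu^2$. The chain rule and Pinsker's inequality give $100N\mu^2\ge2(0.64)^2>0.8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(ii)]
\emph{The exponent $2$.} This part is Bakhvalov's argument. Take $n=0$. By Lemma~\ref{lem:amp}, for a suitable $L$ the equation belongs to the class, whatever the value of $\theta$. We have $\pi(z_0)=M^{-1}\sum_Q\epsilon_Q\pi(\psi_Q)$. By \eqref{eq:bump}, under $\PP_\pm$ the variable $\pm\pi(z_0)$ has mean at least $c\mu w$ and standard deviation at most $Cw^{1+D/2}$.

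Take $\mu=C_1w^{D/2}$ with $C_1$ large. By Chebyshev's inequality, Lemma~\ref{lem:test} applies with $a=w^{1+D/2}$ for all small $w$. Choose the smallest admissible $w$ with $a\ge5\eps$. We get $N\ge cw^{-D}\ge c\,\eps^{-2D/(D+2)}$. For large $D$ this exponent exceeds $2-\eta$.

\emph{The exponent $1/\theta$.} We may assume $\theta<1$. Replace $\Lambda$ by $\lambda(1/\theta-1)$, which is no larger because $\theta\ge\theta_0$. Then $1+\Lambda/\lambda=1/\theta$. By Lemma~\ref{lem:amp} and \eqref{eq:theta0}, the equations \eqref{eq:amp} belong to the class, with one $L$ for all $n$. Take $D=3$, and choose $M$ with $p_M\ge1/\theta-\eta$.

In the stationary solution,
\[
z_0=\sum_Q\epsilon_QI_Q,\qquad I_Q=\int_0^\infty e^{-Ms}\psi_Q(y_{-s})\,ds,
\]
and the $I_Q$ are independent of the signs. Let $I=\sum_QI_Q$. Then $0\le I\le w$, and $\E I\ge c_0w$ for some $c_0>0$ by \eqref{eq:bump}. Under $\PP_\pm$ write
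\[
z_0=\pm\mu I+J,\qquad J=\sum_Q(\epsilon_Q\mp\mu)I_Q .
\]

We show that $J$ is of order $w^2$. The vector $y_{-s}-y_{-t}$ is a centred Gaussian in $\R^3$, with covariance at least $c\min\{|t-s|,1\}$ times the identity. Averaging over both the signs and the path gives
\begin{align*}
\E J^2\le\E\sum_QI_Q^2
&\le w^2\int_0^\infty\!\!\int_0^\infty e^{-M(s+t)}\,\PP\big(|y_{-s}-y_{-t}|\le\sqrt3\,w\big)\,ds\,dt\\
&\le Cw^2\Big(w^3+\int_0^1\min\{1,w^3u^{-3/2}\}\,du\Big)\le Cw^4 .
\end{align*}

For a small constant $\kappa$, choose
\[
1/w=\lceil(\kappa\delta_0)^{-1/2}\rceil,\qquad\mu=\delta_0/w .
\]
Then $\mu\le2\sqrt{\delta_0/\kappa}$, which is at most $1/2$ for large $n$. Since $\mu I/\delta_0=I/w\in[0,1]$, we have
\[
\big|[z_0/\delta_0]_1\mp I/w\big|\le|J|/\delta_0,\qquad\E|J|/\delta_0\le C\kappa .
\]
By Markov's inequality, for small $\kappa$ the conditional expectation of $|J|/\delta_0$ given the signs is at most $c_0/2$ with $\PP_\pm$-probability at least $0.9$. On this event, \eqref{eq:gain} gives $\pm\pi(z_n)\ge c_0\delta_n/2$.

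Choose the largest $n$ with $c_0\delta_n/2\ge5\eps$. Then $\delta_n\le C\eps$ and $d=n+4\le C|\log\eps|$. Lemma~\ref{lem:test} and \eqref{eq:pM} give
\[
N\ge c\mu^{-2}\ge c/\delta_0=c\,\delta_n^{-p_M}\ge c\,\eps^{-1/\theta+\eta}.\qedhere
\]
\end{proof}

\subsection{Stochastic evaluations of the drift}\label{subsec:noisy}

\begin{proof}[Proof of Theorem~\ref{th:sgld}(ii)]
Use \eqref{eq:amp} with the two constant functions $f=\pm M\delta$, where $0<\delta\le1$, and add the Gaussian noise to the drift of $z_0$. In the stationary solution $z_0=\pm\delta$. One evaluation contributes relative entropy $2M^2\delta^2$. As in Lemma~\ref{lem:test}, if $\pm\pi(g)\ge5\eps$ for the two equations, then $N\ge c\delta^{-2}$.

For $\theta=1$, take $n=0$ and $\delta=5\eps$. For $\theta<1$, replace $\Lambda$ by $\lambda(1/\theta-1)$ as before and take $\delta=\delta_0$. Then $\pi(z_n)=\pm\delta_n$ by \eqref{eq:gain}. The largest $n$ with $\delta_n\ge5\eps$ gives $N\ge c\,\eps^{-2p_M}$. It remains to take $M$ large.
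\end{proof}

\begin{remark}
We have not determined whether the factor $\min\{d,|\log\eps|\}^C$ in Theorem~\ref{th:main} is necessary. Our power $C$ grows with $\Lambda/\lambda$, and we have not tested the algorithm numerically. For coefficients that are only locally Lipschitz, Section~\ref{sec:alg} applies once \textbf{H0}--\textbf{H3} are verified, but we have not done this here. Chaotic equations without any noise are not covered, since they do not satisfy \textbf{A2}.
\end{remark}

\end{document}
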